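# Alternating Minimization Completes Low-rank Matrices from Any Rapidly Mixing Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Netrapalli and Sanghavi proved that alternating minimization completes an incoherent $n\times n$ matrix of rank $k$ and condition number $\kappa$ from $O(\kappa^4k^{4.5}n\log n\log(k/\epsilon))$ entries. Their theorem requires the entries to be sampled independently and uniformly, as do the recent order-optimal results for other algorithms. For a fixed observation pattern, the known guarantees for alternating minimization require a second singular value that vanishes as the rank grows, and hence at least $k^2$ entries per row.

We give a global guarantee for an alternating minimization algorithm on every observation pattern whose random walk mixes rapidly. The pattern may be deterministic and irregular, and whole blocks may be missing. The rows and columns of the matrix are assumed to be in random order relative to the pattern. For any constant spectral gap, $k\,\mathrm{polylog}(n)$ entries per row and column suffice. There is no dependence on $\kappa$, the convergence is geometric, and the running time is nearly linear in the number of entries. Under uniform sampling, the same theorem replaces $\kappa^4k^{4.5}$ by $k$.

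## 1 Introduction

A standard way to fit a low-rank matrix to partial data is to attach a short feature vector to each row and each column, and to refit the two sides in turn by least squares. Each refit splits into small independent regressions, so the method scales to very large problems.

The first global analysis of this method, by Jain, Netrapalli and Sanghavi [JNS13], treats it as a perturbed power method. This view depends on uniform sampling, under which every column sees a representative sample of all the rows. Real observation patterns have communities, uneven degrees and empty blocks. A column then sees only its own part of the observation graph, and distant parts may settle on incompatible coordinate systems.

In this paper we show that **rapid mixing of the observation graph is enough for a stagewise alternating minimization algorithm to converge globally, with a number of entries per row that is linear in the rank and independent of the condition number.** The proof has three ingredients.

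*(a) Fresh vertices.* A fixed pattern has no random entries to split into batches. We split the rows and columns instead. A least-squares step then acts on the local coordinate systems as one step of the random walk, up to a small error.

*(b) Slow descent through the spectrum.* The part of the matrix that has not yet been fitted can amplify disagreement faster than the walk removes it. We prevent this by adding singular directions in thin slices. No gap between singular values is needed.

*(c) Restarts.* Truncating the current estimate and adding a little noise allows the same data to be used again. This removes the target accuracy from the sample size.

**Notations.** Throughout, $M\in\mathbb R^{m\times n}$ with $2\le m\le n$. The letter $i$ always denotes a row and $j$ a column, and both are called vertices. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $X^+$ for the pseudoinverse. For an array $Y=(Y_i)$ of matrices, $\|Y\|_\infty=\max_i\|Y_i\|$ and $\operatorname{osc}Y=\max_{i,i'}\|Y_i-Y_{i'}\|$. In a matrix identity, $O(t)$ stands for a matrix of spectral norm $O(t)$.

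## 2 Our Results

We first describe the sampling model. We then give the algorithm and its guarantee, followed by the restarted version.

### Matrix Completion from a General Pattern

We use the normalization of incoherence from [JNS13].

**Definition 2.1.** A rank-$k$ matrix with SVD $U^*\Sigma^*V^{*\top}$ is *$\mu$-incoherent* if the rows of $U^*$ have norm at most $\mu\sqrt{k/m}$ and the rows of $V^*$ have norm at most $\mu\sqrt{k/n}$.

**Definition 2.2 (sampling model).** Fix arbitrary numbers $p_{ij}\in[0,1]$. Let $A_{ij}$ be independent Bernoulli variables with means $p_{ij}$, and let $\Omega=\{(i,j):A_{ij}=1\}$. The matrix $M$ is obtained from a fixed $\mu$-incoherent rank-$k$ matrix by uniformly random permutations of its rows and of its columns. The two permutations and $\Omega$ are independent. We observe $M_{ij}$ for $(i,j)\in\Omega$.

When all $p_{ij}$ are equal, the permutations are immaterial, and this is the model of [JNS13]. When $p_{ij}\in\{0,1\}$, the pattern is deterministic. Patterns with arbitrarily dependent entries are covered by conditioning on $\Omega$.

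The permutations cannot simply be dropped. Suppose that a row of a fixed $\Omega$ has at most $n/2$ entries. Then there is a $\sqrt2$-incoherent rank-one matrix that vanishes on the corresponding columns, and the sign of that row cannot be recovered.

Put $d_i=\sum_jp_{ij}$ and $d_j=\sum_ip_{ij}$, and let $d$ be the smallest of these degrees. Put $\pi_i=d_i/\sum_{i',j'}p_{i'j'}$, and define $\pi_j$ likewise. The random walk moves from $i$ to $j$ with probability $p_{ij}/d_i$, and from $j$ to $i$ with probability $p_{ij}/d_j$.

**Definition 2.3.** The pattern *mixes in time $\tau$*, for an integer $\tau\ge1$, if the $\tau$-step distributions from any two vertices on the same side are within total variation distance $1/2$.

### Matrix Completion via Alternating Minimization

To *draw a row group* means to select each unused row independently with probability $q$ and to mark the selected rows as used. Column groups are drawn in the same way. The algorithm keeps row features $a_i$, column features $b_j$ and a scale $\Lambda$. It uses two operations, each of which may also be applied with the sides exchanged.

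* $\mathrm{Solve}(a)$ draws a row group $I$. For every column $j$ it returns the least-norm minimizer $b_j$ of $\sum_{i\in I}A_{ij}(M_{ij}-a_i^\top b_j)^2$.
* $\mathrm{Push}(I,x)$ multiplies by the residual $R_{ij}=(M_{ij}-a_i^\top b_j)/\Lambda$. It computes $y_j=(qd_j)^{-1}\sum_{i\in I}A_{ij}R_{ij}x_i$ for every column $j$, draws a column group $J$, and returns $(J,y)$.

Below, $\gamma$ and $c$ are small absolute constants, and $h$ is specified in Theorem 2.4.

> **Algorithm 1: AltMinWalk**
>
> Input: the observed entries, the degrees, $k$, $\tau$, a bound $\bar\sigma\ge\|M\|_F$, and $\epsilon\in(0,\bar\sigma]$.
>
> 1. Set $\theta=c/h^2$, $\eta=\theta^2$, $T=\lceil h\log(2k\bar\sigma/\epsilon)\rceil$, $q=\eta/(7hT)$ and $\Lambda=\bar\sigma/\sqrt{mn}$. Let every $a_i$ be the empty vector.
> 2. Repeat the following *stage* $T$ times.
>    * (a) Repeat $h$ times: $b\leftarrow\mathrm{Solve}(a)$, $a\leftarrow\mathrm{Solve}(b)$. Then set $b\leftarrow\mathrm{Solve}(a)$.
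>    * (b) Compute a seed. Apply Push to it $2h$ times, and call the result $(I,x)$.
>    * (c) Let $Q$ consist of the orthonormal eigenvectors of $\sum_{i\in I}(\pi_i/q)x_ix_i^\top$ with eigenvalue at least $\gamma^2$. Append $Q^\top x_i$ to $a_i$ for every row $i$. Set $\Lambda\leftarrow(5\gamma)^{1/(2h)}\Lambda$.
> 3. Set $b\leftarrow\mathrm{Solve}(a)$ and $a\leftarrow\mathrm{Solve}(b)$. Return $\widehat M=(a_i^\top b_j)$ in factored form.

For features $x_i$ on a group $I$, let $\mathbf x$ be the matrix with rows $\sqrt{\pi_i/q}\,x_i^\top$, $i\in I$. For groups $I$ and $J$, put
$$\mathcal N=\Big[\frac{A_{ij}R_{ij}}{q\sqrt{d_id_j}}\Big]_{i\in I,\,j\in J}.\tag{1}$$
Either of the following seeds may be used.

* **Random seed.** Draw a row group $I_0$. For $i\in I_0$ put $x_i=\sqrt{q/\pi_i}\,\zeta_i$, where the $\zeta_i\sim N(0,I_s/s)$ are independent and $s$ is a large constant times $k+\log n$. Return the result of $2\ell$ pushes from $(I_0,x)$, where $\ell=\lceil10\tau\log_2n\rceil$.
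* **Spectral seed.** Draw a column group $J$ and then a row group $I$. Let $Q_0$ consist of the orthonormal eigenvectors of $\mathcal N\mathcal N^\top$ with eigenvalue at least $1-1/(200\tau)$. Return $(I,x)$ for any $x$ satisfying the convex clipping constraints
$$\|\mathbf x-Q_0\|\le\tfrac15,\qquad\Big\|\frac1{qd_j}\sum_{i\in I}A_{ij}x_ix_i^\top\Big\|\le2\quad\text{for all }j.\tag{2}$$

The random seed is faster. The spectral seed saves logarithms in the sample size, at the price of one semidefinite feasibility problem per stage. Our main result covers both.

**Theorem 2.4.** *There are absolute constants $\gamma,c,C_0,C>0$ with the following property. Let $(M,\Omega)$ follow Definition 2.2, with a pattern that mixes in time $\tau$. Put $h=\lceil C_0\tau\log2\tau\rceil$ for the spectral seed, and $h=\lceil C_0\tau\log n\rceil$ for the random seed. Suppose that*
$$d\ \ge\ C\mu^2k\,h^{14}\log n\,\log\frac{2k\bar\sigma}{\epsilon}.\tag{3}$$
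*Then, with probability at least $1-n^{-10}$, Algorithm 1 returns a matrix of rank at most $k$ with*
$$\|M-\widehat M\|_F\le\epsilon,\qquad\max_{i,j}|M_{ij}-\widehat M_{ij}|\le\frac{\mu^2\epsilon}{\sqrt{mn}}.$$
*With the random seed, it uses $O(|\Omega|(k^2+\log n))$ arithmetic operations in total.*

We work in exact arithmetic and charge $O(s^3)$ for an $s\times s$ eigendecomposition. The theorem has the following special cases.

* **Uniform sampling.** Here $\tau=1$ and $d=pm$. With the spectral seed, $p\ge C'\mu^2k\log n\log(2k\|M\|_F/\epsilon)/m$ suffices. Theorem 2.5 of [JNS13] has $\kappa^4k^{4.5}$ in place of $k$.
* **Missing blocks.** Split each side into a bounded number of classes of comparable size, and sample each block at rate $p$ or not at all. If the sampled blocks connect all the classes, then $\tau=O(1)$, and the same order of $p$ suffices.
* **Fixed graphs.** Let $\lambda$ be the second singular value of $N=[p_{ij}/\sqrt{d_id_j}]$. Then $\tau=O(\log n/(1-\lambda))$. So the theorem applies to every graph with, say, $\lambda\le0.99$ and minimum degree $\mu^2k\,\mathrm{polylog}(n)\log(2\bar\sigma/\epsilon)$, however uneven its degrees are.

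**Restarted AltMin Algorithm.** As in [JNS13], condition (3) grows with the accuracy. Algorithm 2 in Section 5 avoids this by running Algorithm 1 repeatedly on the same data.

**Theorem 2.5.** *In the setting of Theorem 2.4, replace (3) by*
$$d\ge C'\mu^2k\,h^{14}\log^2n$$
*for a large absolute constant $C'$. After $t$ epochs of Algorithm 2, $\|M-\widehat M\|_F\le n^{-t}\bar\sigma$ with probability at least $1-2tn^{-10}$. With the random seed, each epoch uses $O(|\Omega|(k^2+\log n))$ operations.*

## 3 Related Work

**Alternating Minimization:** The splitting of the data, the initialization by an SVD followed by clipping, and the stagewise growth of the rank all have precedents in [JNS13]. That paper uses stages for matrix sensing and leaves their analysis for completion open. Hardt [H14] lowered the powers of $k$ and $\kappa$. Hardt and Wootters [HW14] used deflation to make the dependence on $\kappa$ logarithmic, at the cost of a large power of $k$. Gu et al. [GSYZ23] reduced the running time. These results assume uniform sampling, and none is linear in $k$.

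For rank one, Gamarnik and Misra [GM16] and Liu and Olshevsky [LO20] related alternating minimization on a fixed graph to a consensus process. That connection is our starting point. The work here lies in handling general rank and an arbitrary spectrum without a warm start.

**Matrix Completion from Uniform Samples:** The rate $p\asymp\mu^2k\log n/m$ is necessary [CT10]. It is now attained by trace-norm minimization [Ha26a, Y+26] and by a nonconvex spectral method [Ha26b]. Cai, Lu and You [CLY26] come within a logarithmic factor using Riemannian methods with a multiscale residual initialization. For uniform sampling, our bounds are one logarithmic factor above the optimal rate and do not improve it. Our contribution is to obtain a linear dependence on $k$ for alternating minimization, and to obtain it on patterns to which these results do not apply.

**Matrix Completion from Fixed Patterns:** Bhojanapalli and Jain [BJ14] stated a trace-norm guarantee for near-Ramanujan graphs of degree $\Omega(\mu^4k^2)$, under an additional assumption on subsets of rows. Burnwal and Vidyasagar [BV19] pointed out a gap in its proof and gave a different sufficient condition. Lee et al. [LMSH23] treated irregular graphs, and obtained degree $O(\mu^4k^2)$ on near-Ramanujan graphs for symmetric matrices. Li, Liang and Risteski [LLR16] analyzed alternating minimization with deterministic weights, under a spectral condition that also involves $\kappa$.

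These results need no random ordering, and in that respect they are stronger than ours. On regular graphs, however, they require $\lambda=O(1/k)$, even if the ordering is random. For $d\le n/2$ this forces $d=\Omega(k^2)$. We allow any constant $\lambda<1$, with degree linear in $k$.

**Other Tools:** The random seed is a form of randomized subspace iteration [HMT11]. The idea of adding noise so that data can be reused comes from adaptive data analysis [D+15].

## 4 Matrix Completion

In this section we prove Theorem 2.4. We show that every stage preserves an invariant while $\Lambda$ decreases geometrically.

Let $u_i$ and $v_j$ be the rows of $\sqrt m\,U^*$ and $\sqrt n\,V^*$, written as column vectors, and put $S=\Sigma^*/\sqrt{mn}$. Then
$$M_{ij}=u_i^\top Sv_j,\qquad\|u_i\|^2,\|v_j\|^2\le\mu^2k,\qquad\tfrac1m\textstyle\sum_iu_iu_i^\top=\tfrac1n\sum_jv_jv_j^\top=I.$$
Let $P$ be the averaging operator of the walk, so that $(PY)_j=\sum_ip_{ij}Y_i/d_j$, and symmetrically for rows.

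**The past.** At any time, the *past* consists of the groups drawn, the vectors $u_i,v_j$ at used vertices, the variables $A_{ij}$ with a used endpoint, and the Gaussian vectors drawn. Given the past, the remaining vectors are arranged uniformly at random on the unused vertices. Independently, the $A_{ij}$ between unused vertices keep their original law.

The output of Solve or Push at a vertex is linear in the vector of that vertex. Hence all features have the form
$$a_i=K_iu_i,\qquad b_j=L_jv_j,$$
where the matrices $K_i$ and $L_j$ are determined by the past.

**Constants.** We take $\gamma=e^{-30000}$. Constants in $O(\cdot)$ may depend on $\gamma$, but not on $c$, $C_0$ or $C$. We choose $c$ small, then $C_0$ large, and then $C$ large. Put
$$\varphi=h\theta^2,\qquad\psi=h^2\theta^2=c\theta,$$
so that $\eta\le\varphi\le\psi\le\theta$. Condition (3), the bound $d\le m$ and the choice of $h$ give
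$$qd\ge\eta^{-2}\mu^2k\log n,\qquad2^{-\lfloor(2h-1)/\tau\rfloor}\le\eta.\tag{4}$$
A run draws at most $7hT\le n$ groups. Its analysis uses fewer than $n^4$ concentration estimates from Appendix A, each of which fails with probability at most $n^{-20}$. All statements below hold on the event that none of them fails.

**The invariant.** For a subspace $\mathcal K\subseteq\mathbb R^k$ with orthogonal projector $\Pi$, let $\Pi'$ be the projector onto $S^\top\mathcal K$, and put
$$X=\Pi S,\qquad\Delta=S-X,\qquad B=\Delta\Pi',\qquad\sigma=\min_{x\in\mathcal K,\,\|x\|=1}\|S^\top x\|.$$
If $\mathcal K=0$, we set $\sigma=\infty$. The row features are *$f$-close* to $\mathcal K$ if there is a matrix $\bar K$, determined by the past, of full row rank and with row space $\mathcal K$, such that
$$F_i=(K_i-\bar K)^\top\bar L,\qquad\text{where }\bar L=(\bar K\bar K^\top)^{-1}\bar KS,$$
satisfies $\|F_i\|\le f$ for every unused row. Note that $X=\bar K^\top\bar L$. For column features we use the same definitions with $S^\top$ in place of $S$.

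A common invertible change of feature coordinates affects neither $F_i$ nor the fitted products. We may therefore assume $\bar K\bar K^\top=I$ whenever convenient.

**Definition 4.1.** The row features are *good at scale $\Lambda$* if they are $\theta\Lambda$-close to a subspace for which
$$\|\Delta\|\le\Lambda,\qquad\sigma^2\ge e^{-4/h}\Lambda^2,\qquad\|B\|\le\frac{20\Lambda}{\gamma h}.$$

**Theorem 4.2.** *If the row features are good at the start of a stage, then at its end they are good at the new scale.*

In the lemmas below we rescale $M$ so that the current scale is $\Lambda=1$.

*Proof of Theorem 2.4.* The empty features are good at the initial scale, with $\mathcal K=0$. By Theorem 4.2 the features are still good after $T$ stages, when $\Lambda\le\epsilon/(2k\sqrt{mn})$. In particular they have at most $k$ coordinates.

Apply Lemma 4.3(i) below to the two calls in Step 3. Let $\bar L$ be the reference for the final column features, in coordinates where $\bar L\bar L^\top=I$, and put $\bar K'=\bar LS^\top$. For all rows and columns, used or not,
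$$\bar K'^\top(L_j-\bar L)=O(\theta\Lambda),\qquad\|L_j\|\le2,\qquad K_i-\bar K'=O(\theta\Lambda).$$
Also $\|S-\bar K'^\top\bar L\|=\|\Delta(I-\Pi')\|\le\Lambda$. Hence $\|S-K_i^\top L_j\|\le2\Lambda$, and so $|M_{ij}-\widehat M_{ij}|\le2\Lambda\|u_i\|\|v_j\|$. Since $\sum_i\|u_i\|^2=mk$ and $\sum_j\|v_j\|^2=nk$, both error bounds follow.

For the running time, each observed entry meets at most one row group and one column group. It is therefore processed $O(1)$ times, at cost $O(k^2+s)$. All other work is $O(n(k^3+s^2))$ per group. By (4), the number of groups is $O(d/(k+\log n))$. Since $|\Omega|\ge nd/2$ by (12), the stated total follows. ∎

It remains to prove Theorem 4.2. We first illustrate the mechanism for $k=1$. The proof in Section 4.2 does not rely on this illustration.

### 4.1 Rank-1 Case

Here $K_i$, $L_j$ and $S$ are scalars, and Solve gives
$$L_j=S\,\frac{\sum_{i\in I}A_{ij}K_iu_i^2}{\sum_{i\in I}A_{ij}K_i^2u_i^2}.$$
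The numbers $K_i$ are fixed before the $u_i$ in the new group are revealed. Each $u_i^2$ therefore averages to about one, and $L_j\approx S(PK)_j/(PK^2)_j$. If $K_i=1+\xi_i$, then $L_j/S\approx1-(P\xi)_j$. So the error performs a random walk and becomes nearly constant after a few mixing times. A constant error only rescales the features and is harmless.

### 4.2 Rank-$k$ Case

For general rank, the walk is composed with a linear map that is the same at every vertex. The proofs of the next three lemmas are in Appendix B.

**Lemma 4.3.** *Suppose that the row features are $f$-close to $\mathcal K$, where $f=O(\theta)$, $\|\Delta\|\le2$, $\sigma\ge1/2$ and $\bar K\bar K^\top=I$. Let $b_j=L_jv_j$ be the output of Solve, and let $F'_j$ be its deviation from the reference $\bar L$.*

*(i) For every column, $L_j-\bar L=O(f+\eta)$ and $F_j'=O(f+\eta)$.*

*(ii) Extend $F$ to the used rows in any way with $\|F\|_\infty\le f$. For every unused column,*
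$$F'_j=\mathcal L\big((PF)_j\big)+O(f^2+\eta),\qquad\mathcal L(F)^\top=(I+BX^+)\big(X^{+\top}F^\top\Delta-\Pi F\big).$$

*Both statements remain true for features $K_iu_i+z_i$ with $\|z_i\|,\|\bar L^\top z_i\|\le n^{-3}$.*

Under the invariant, $\mathcal L$ expands a suitable norm by only $1+O(1/h)$. The walk therefore has time to mix, and the residual becomes nearly the same bilinear form on every edge.

**Lemma 4.4.** *Suppose that the row features are good at scale $1$. After Step 2(a), they are $O(\varphi)$-close to a subspace $\mathcal K$ with*
$$\|\Delta\|\le1+O(\theta),\qquad\sigma^2\ge e^{-5/h},\qquad\|B\|\le60/h.\tag{5}$$
*Moreover, for all unused $i$ and $j$,*
$$R_{ij}=u_i^\top\Delta_{ij}v_j,\qquad\Delta_{ij}=\Delta+O(\varphi),\tag{6}$$
*where $\Delta_{ij}$ is determined by the past.*

For this subspace put $D=\Delta\Delta^\top$. Let $\mathcal H$ be the span of the eigenvectors of $D^h$ with eigenvalue at least $\gamma/10$. The pushes detect these directions.

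**Lemma 4.5.** *For either seed there is a matrix $\Theta$ with $\|\Theta\|\le2$ and $\|\Theta y\|\ge\|y\|/2$ on $\mathcal H$, such that the following holds for $Z=\Theta D^h$. After Step 2(b), $x_i=Y_iu_i$ with $Y_i=Z+O(\psi)$ on the unused rows. The matrix diagonalized in Step 2(c) equals $ZZ^\top+O(\psi)$.*

*Proof of Theorem 4.2.* Let $\mathcal K$ be the subspace from Lemma 4.4. The new scale is $\Lambda_*=(5\gamma)^{1/(2h)}\ge1/2$. By Lemma 4.5,
$$Q^\top ZZ^\top Q\succeq\tfrac{\gamma^2}4I,\qquad\|(I-QQ^\top)Z\|\le2\gamma.$$
Let $\mathcal E$ be the row space of $K_*=Q^\top Z$. We need two facts about it.

* Every $x\in\mathcal E$ can be written as $D^hy$ with $\|y\|\le4\|x\|/\gamma$. In particular $\mathcal E\subseteq\operatorname{range}\Delta\subseteq\mathcal K^\perp$.
* Every unit vector $x\perp\mathcal E$ has $\|D^hx\|\le5\gamma$. Indeed, $\|\Theta D^hx\|\le2\gamma$, and the component of $D^hx$ outside $\mathcal H$ has norm at most $\gamma/10$. The component in $\mathcal H$ thus has norm at most $4.4\gamma$.

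We verify Definition 4.1 for $\mathcal K\oplus\mathcal E$.

*Closeness.* Stack $\bar K$ and $K_*$ to form the new reference. Their row spaces are orthogonal, so the new $\bar L$ is the old one stacked with $(K_*K_*^\top)^{-1}K_*\Delta=O(1)$. The new deviations are $O(\varphi+\psi)=O(c\theta)$. This is at most $\theta\Lambda_*$ for small $c$.

*The residual.* The new residual is $\Delta_*=(I-\Pi_{\mathcal E})\Delta$. For a unit vector $x\perp\mathcal E$, Jensen's inequality gives $x^\top Dx\le\|D^hx\|^{1/h}\le\Lambda_*^2$. Hence $\|\Delta_*\|\le\Lambda_*$.

*The smallest singular value.* Put $\rho_1=e^{-5/h}$ and $\rho_2=(\gamma/4)^{1/h}\ge1/2$. The first fact, with Jensen's inequality for $t\mapsto t^{-2h}$, gives $x^\top Dx\ge\rho_2\|x\|^2$ on $\mathcal E$.

Let $x=x_1+x_2$ with $x_1\in\mathcal K$ and $x_2\in\mathcal E$, and put $w=X^\top x_1$. Then $S^\top x=w+\Delta^\top x_2$, $\Delta w=Bw$ and $\|w\|^2\ge\rho_1\|x_1\|^2$. Therefore
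$$\|S^\top x\|^2\ge\|w\|^2+\rho_2\|x_2\|^2-2\|B\|\|w\|\|x_2\|.\tag{7}$$
Let $\alpha=1-\rho_2/\rho_1$, which is at least $\log(1/\gamma)/(2h)$ for large $h$. Bound the cross term by $\alpha\|w\|^2+\|B\|^2\|x_2\|^2/\alpha$. By (5) and the choice of $\gamma$, we have $\|B\|^2/\alpha\le1/(4h)$. Since $\rho_2=20^{-1/h}\Lambda_*^2$, we obtain
$$\|S^\top x\|^2\ge\rho_2\Big(1-\frac1{2h}\Big)\|x\|^2\ge e^{-4/h}\Lambda_*^2\|x\|^2.$$

*The off-diagonal block.* Inequality (7) also gives $\|w\|,\|x_2\|\le2\|S^\top x\|$. Moreover,
$$\Delta_*S^\top x=(I-\Pi_{\mathcal E})\big(Bw+(D-I)x_2\big).$$
The spectrum of $D$ lies in $[0,1+O(\theta)]$, so $\|(D-I)D^h\|\le1/h$. By the first fact, the new matrix $B$ has norm at most $2(60+4/\gamma)/h\le20\Lambda_*/(\gamma h)$. ∎

## 5 Restarted AltMin Algorithm

The output of Algorithm 1 depends on the groups that it used, so the analysis of Section 4 does not apply to a second run started from that output. However, the part of the output that lies far above the error level is almost exactly the corresponding part of $M$. A little noise hides the difference.

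> **Algorithm 2: Restarted AltMinWalk**
>
> Set $\widehat M=0$ and $\delta=\bar\sigma$. Repeat the following *epoch*.
>
> 1. Draw $\omega$ uniformly from $[n^{30}\delta,2n^{30}\delta]$.
> 2. Let $W$ consist of the left singular vectors of $\widehat M$ with singular value above $\omega$, each multiplied by its singular value.
> 3. Add independent $N(0,n^{-10}\omega^2)$ noise to the entries of $W$, and let $a_i$ be the rows of the result.
> 4. Mark all vertices as unused. Run Algorithm 1 from these features, with $\omega$ in place of $\bar\sigma$ and $\delta/n$ in place of $\epsilon$. Let $\widehat M$ be its output, and set $\delta\leftarrow\delta/n$.

*Proof of Theorem 2.5.* Fix an epoch. Since $\log(2k\omega n/\delta)=O(\log n)$, condition (3) holds for its run.

*An ideal run.* Suppose that $W$ is replaced by the matrix $W^*$ built in the same way from $M$. Condition on $\omega$, which is independent of $(M,\Omega)$. Without the noise, the features are $0$-close to the span of the singular vectors of $S$ with singular value above $\Lambda=\omega/\sqrt{mn}$. For this subspace, $\|\Delta\|\le\Lambda\le\sigma$ and $B=0$. So the features are good.

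Except with probability $ne^{-n/2}$, every row of the noise has norm at most $2n^{-9/2}\omega$. After normalizing so that $\Lambda=1$ and $\bar K\bar K^\top=I$, the noise is a perturbation $z_i$ with $\|z_i\|\le\|\bar L^\top z_i\|\le2n^{-4}$. It enters only the first call to Solve, where Lemma 4.3 allows it. The proof of Theorem 2.4 thus shows that the ideal run has error at most $\delta/n$, except with probability $n^{-10}$. This run does not involve the earlier epochs.

*Comparison with the actual run.* Suppose that $\|\widehat M-M\|_F\le\delta$. Except with probability $2n^{-11}$, no singular value of $M$ lies within $n^{18}\delta$ of $\omega$. In that case $M$ and $\widehat M$ have the same number of singular values above $\omega$. Also, on both spectra, hard thresholding at $\omega$ agrees with an odd function $f$ of Lipschitz constant at most $3n^{12}$.

For symmetric matrices, expansion in the two eigenbases gives $\|f(H)-f(H')\|_F\le\mathrm{Lip}(f)\|H-H'\|_F$. Applying this to the symmetric dilations shows that the truncations satisfy $\|\widehat M_\omega-M_\omega\|_F\le3n^{12}\delta$. The matrices $W^\top W^*$ and $\widehat M_\omega^\top M_\omega$ have the same trace norm, so
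$$\min_{O^\top O=I}\|WO-W^*\|_F^2=\|W\|_F^2+\|W^*\|_F^2-2\|W^\top W^*\|_{*}\le\|\widehat M_\omega-M_\omega\|_F^2.$$

Now condition on $M$, $\Omega$, $\omega$ and all earlier epochs. Replacing $W$ by $WO$ does not change the law of the output, because the noise and the algorithm are invariant under rotations of the features. For the best $O$, the noisy versions of $WO$ and $W^*$ are Gaussian with the same covariance. Their total variation distance is at most $3n^{12}\delta/(n^{-5}\omega)\le3n^{-13}$.

Hence the probability that this epoch is the first to fail is at most $n^{-10}+2n^{-11}+3n^{-13}\le2n^{-10}$. A union bound over the epochs proves the error estimate. The SVD in Step 2 costs $O(nk^2)$, since $\widehat M$ is kept in factored form. ∎

## 6 Summary and Discussion

We have extended the guarantee of [JNS13] from uniform sampling to every rapidly mixing pattern, with linear dependence on the rank and no dependence on the condition number.

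* The analysis separates two effects. The graph acts through its random walk, and the matrix acts through a $k\times k$ orthogonal iteration. To first order they commute, which is why the spectral condition on the graph does not involve $k$.
* As in [JNS13], the algorithm is a modification of plain alternating least squares. We do not know whether the groups can be dispensed with.
* We have not optimized the constants or the exponent of $h$, and both are large. It remains open whether alternating minimization succeeds at degree $O(\mu^2k\log n)$ on every graph with a constant spectral gap.

## A Preliminaries

We use two forms of the matrix Bernstein inequality.

**Lemma A.1** ([T12, Theorem 1.6]). *Let $Z_l$ be independent centered $n_1\times n_2$ matrices with $\|Z_l\|\le r$. Put $v=\max\{\|\sum\mathbb EZ_lZ_l^\top\|,\|\sum\mathbb EZ_l^\top Z_l\|\}$. Then*
$$\Pr\big[\|\textstyle\sum_lZ_l\|\ge t\big]\le(n_1+n_2)\exp\big(-t^2/(2v+2rt/3)\big).$$

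**Lemma A.2** ([M+14, Corollary 10.3]). *Let $(H_{il})_{i,l\le m'}$ be fixed symmetric $n_1\times n_1$ matrices with sum zero and norms at most $r$. Put $v=\|\sum_{i,l}H_{il}^2\|/m'$. For a uniformly random permutation $\varpi$,*
$$\Pr\big[\|\textstyle\sum_iH_{i\varpi(i)}\|\ge t\big]\le2n_1\exp\big(-t^2/(12v+4\sqrt2\,rt)\big).$$

**The walk.** The operator $P$ preserves $\pi$-means and does not increase $\|\cdot\|_\infty$ or $\operatorname{osc}$. Coupling the walks from two starting points gives
$$\operatorname{osc}(P^tY)\le2^{-\lfloor t/\tau\rfloor}\operatorname{osc}Y.\tag{8}$$
On the rows, $P^2$ is similar to $NN^\top$. Applying (8) to an eigenfunction gives $\lambda^2\le4^{-1/\tau}\le1-g$, where $g=1/(2\tau)$. Thus
$$NN^\top\preceq(1-g)I+g\sqrt\pi\sqrt\pi^\top,\qquad\|N\|=1.\tag{9}$$
Since $\sum_{i,j}p_{ij}\ge nd$ and every degree lies between $1$ and $n$, we also have
$$n^{-2}\le\pi_i,\pi_j\le1/d.\tag{10}$$

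Every statement below also holds with rows and columns exchanged. A primed sum runs over the vertices that are unused just before the draw in question.

**Few vertices are used.** During a whole run, each vertex is used with probability at most $7hTq=\eta$. These events are independent of each other and of $(M,A)$. Lemma A.1, with (4), (10) and $d\le m$, shows that at all times
$$\sum_{i\text{ used}}\pi_i=O(\eta),\qquad\operatorname*{avg}_{i\text{ unused}}u_iu_i^\top=I+O(\eta),\tag{11}$$
and, for every column $j$,
$$\sum_i\frac{A_{ij}}{d_j}=1+O(\eta),\qquad\sum_{i\text{ used}}\frac{A_{ij}+p_{ij}}{d_j}=O(\eta).\tag{12}$$
For the second part of (11), bound the fraction of used rows and $m^{-1}\sum_{i\text{ used}}u_iu_i^\top$ by $O(\eta)$. All sums over used vertices increase with time, so it suffices to bound them at the end of the run.

**Lemma A.3.** *Let $E_i$ be matrices with $k$ rows and at most $n^3$ columns, determined by the past and by $A$. Suppose that $\|E_i\|^2=O(1/d)$ and $\|\sum_i'E_i^\top E_i\|=O(1)$. Then a new row group $I$ satisfies, except with probability $n^{-20}$,*
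$$\frac1q\sum_{i\in I}E_i^\top u_iu_i^\top E_i={\sum_i}'E_i^\top E_i+O(\eta).$$

*Proof.* Condition on the past and on $A$. Let $w_1,\dots,w_{m'}$ be the vectors that have not yet been placed. Their average outer product is $\Xi=I+O(\eta)$, by (11). The matrices $H_{il}=\mathbf 1_{i\in I}E_i^\top w_lw_l^\top E_i/q$ are positive semidefinite. Their norms are at most $r=O(\mu^2k/(qd))=O(\eta^2/\log n)$.

Given $I$, the sum in the lemma is $\sum_iH_{i\varpi(i)}$, with mean $\bar H=q^{-1}\sum_{i\in I}E_i^\top\Xi E_i$. By Lemma A.1, applied to the choice of $I$, we have $\bar H=\sum'_iE_i^\top E_i+O(\eta)$. Now subtract the overall average from the array $(H_{il})$. The centered array has variance parameter $v\le r\|\bar H\|=O(r)$, so Lemma A.2 bounds the remaining deviation by $O(\eta)$. ∎

**Corollary A.4.** *Let $G_{ij}$ and $H_{ij}$ be determined by the past and have norm $O(1)$. For a new row group $I$ and every column $j$,*
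$$\frac1{qd_j}\sum_{i\in I}A_{ij}G_{ij}u_iu_i^\top H_{ij}={\sum_i}'\frac{A_{ij}}{d_j}G_{ij}H_{ij}+O(\eta).\tag{13}$$
*If $j$ is unused, then $A_{ij}$ may be replaced by $p_{ij}$ on the right. If $G_i$ and $H_i$ are determined by the past and by $A$ and have norm $O(1)$, then*
$$\sum_{i\in I}\frac{\pi_i}qG_iu_iu_i^\top H_i={\sum_i}'\pi_iG_iH_i+O(\eta).\tag{14}$$

*Proof.* Apply Lemma A.3 to $E_i=\sqrt{A_{ij}/d_j}\,[G_{ij}^\top,H_{ij}]$ and to $E_i=\sqrt{\pi_i}\,[G_i^\top,H_i]$, and read off the off-diagonal block. If $j$ is unused, the variables $A_{ij}$ in the primed sum are independent of the past. Lemma A.1 then applies with $r,v=O(1/d)$. ∎

## B Matrix Completion: Proofs

### B.1 Least-Squares Steps: Proofs

If $\mathcal K=0$, the features are empty and Lemmas 4.3 and 4.4 are immediate. We assume $\mathcal K\ne0$.

*Proof of Lemma 4.3.* We have $K_i-\bar K=(F_i\bar L^+)^\top=O(f)$ and $S-K_i^\top\bar L=\Delta-F_i$. The normal equations read
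$$\Big(\frac1{qd_j}\sum_{i\in I}A_{ij}K_iu_iu_i^\top K_i^\top\Big)(L_j-\bar L)=\frac1{qd_j}\sum_{i\in I}A_{ij}K_iu_iu_i^\top(\Delta-F_i).$$
By (12) and (13), the matrix in parentheses is $I+O(f+\eta)$. Since $\bar K\Delta=0$,
$$K_i(\Delta-F_i)=\bar L^{+\top}F_i^\top\Delta-\bar KF_i+O(f^2)=O(f).$$
Hence (13) gives $L_j-\bar L=O(f+\eta)$ for every $j$. For unused $j$, it gives with (12)
$$L_j-\bar L=\bar L^{+\top}(PF)_j^\top\Delta-\bar K(PF)_j+O(f^2+\eta).$$

By definition, $F_j'^\top=S\bar L^+(L_j-\bar L)$. We have $X^+=\bar L^+\bar K$ and $\Delta X^+=BX^+$. Therefore $S\bar L^+=(I+BX^+)\bar K^\top$, which has norm $O(1)$. Both claims follow.

Finally, $\|u_i\|\le\sqrt n$, and the weights $A_{ij}/(qd_j)$ sum to at most $n$. So the perturbations $z_i$ change each of the two sums in the normal equations by $O(n^{-3/2})=O(\eta)$. ∎

*Proof of Lemma 4.4.* We follow the exact iteration, compare the actual one with it, and then change the reference.

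*The exact iteration.* One exact step replaces $(S,\mathcal K)$ by $(S^\top,S^\top\mathcal K)$. Mark the new quantities with primes. Then
$$X'^\top=S\Pi'=X+B,\qquad\Delta'^\top=\Delta(I-\Pi').$$
Since $X^\top\Delta=0$, we have $\|\Delta'\|\le\|\Delta\|$ and $\sigma'\ge\sigma$. Also
$$B'=\Delta'(X+B)(X+B)^+=\Delta'B(X+B)^+,$$
so $\|B'\|\le\|B\|\|\Delta\|/\sigma$. Throughout the first $2h$ steps, therefore,
$$\|\Delta\|\le1,\qquad\sigma\ge e^{-2/h},\qquad\|B\|=O(1/h).\tag{15}$$

After $2h$ steps, the bound on $B$ improves to one that does not involve $\gamma$. Put $\Gamma=SS^\top$, and let $\Pi$ now be the projector onto $\Gamma^h\mathcal K$. Index the steps by $t$. Then
$$(I-\Pi_{t+1})S_t^\top=(I-\Pi_{t+1})\Delta_t^\top(I-\Pi_t).$$
Multiplying these identities gives $\|(I-\Pi)\Gamma^h\|\le1$. Each step stretches vectors of the current subspace by a factor of at least $e^{-2/h}$, so $\|\Gamma^{-h}\Pi\|\le e^4$.

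For $x>0$ we have $(x-1)_+\le x^h/h$ and $(1-x)_+\le x^{-h}/h$. Splitting $\Gamma-I$ into its positive and negative parts yields
$$\|BX^\top\|=\|(I-\Pi)(\Gamma-I)\Pi\|\le(1+e^4)/h.$$
Hence $\|B\|\le57/h$ at step $2h$.

*The deviations.* On matrices with $F=F\Pi'$, use the norm $|F|=\max\{\|\Pi F\|,\|(I-\Pi)F\|\}$. It is within a factor $2$ of $\|F\|$. We have
$$\mathcal L(F)^\top\Pi'=(I+BX^+)(X^{+\top}F^\top B-\Pi F),$$
$$\mathcal L(F)^\top(I-\Pi')=(I+BX^+)X^{+\top}F^\top\Delta(I-\Pi').$$
The products $F^\top B$ and $F^\top\Delta$ involve only $(I-\Pi)F$. The range of $\mathcal L(F)^\top$ lies in that of $X+B$, so $\mathcal L(F)$ belongs to the corresponding space for the next step. By (15), its norm there is at most $(1+O(1/h))|F|$. Any product of at most $2h$ consecutive maps $\mathcal L_t$ thus has norm $O(1)$.

Set $F^{(0)}=0$ at the used rows. At each later step, define the array at used vertices by the error-free recursion $F^{(t+1)}=\mathcal L_tPF^{(t)}$. The maps $\mathcal L_t$ commute with $P$. Since $h\theta$ is small, Lemma 4.3(ii) and induction give $\|F^{(t)}\|_\infty=O(\theta)$ and
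$$F^{(t)}=\mathcal L_{t-1}\cdots\mathcal L_0P^tF^{(0)}+O(t\theta^2)\qquad(t\le2h).$$
By (4) and (8), $\operatorname{osc}F^{(2h)}=O(\varphi)$.

*Changing the reference.* Work at step $2h$, in coordinates where $\bar K\bar K^\top=I$. Let $i_0$ be the first unused row, and take $\tilde K=K_{i_0}=\bar K+O(\theta)$ as the new reference. Then
$$\tilde L-\bar L=(\tilde K\tilde K^\top)^{-1}\tilde K(\Delta-F_{i_0})=O(\theta),\qquad\tilde X=\tilde K^\top\tilde L=X+F_{i_0}+O(\theta).$$
The matrices $X$ and $\tilde X$ have equal rank and differ by $O(\theta)$, and $\sigma\ge1/2$. So the projectors onto their row spaces also differ by $O(\theta)$. This proves (5) for the row space of $\tilde K$.

Since $K_i-\tilde K=((F_i-F_{i_0})\bar L^+)^\top=O(\varphi)$, the new deviations are
$$\tilde F_i=F_i-F_{i_0}+(K_i-\tilde K)^\top(\tilde L-\bar L)=O(\varphi).$$
Drop the tildes, normalize the reference, and apply Lemma 4.3(i) to the last call in Step 2(a). We get
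$$\Delta_{ij}=S-K_i^\top L_j=\Delta-F_i-K_i^\top(L_j-\bar L)=\Delta+O(\varphi).\qquad∎$$

### B.2 Initialization: Proofs

We assume (5) and (6) in the rest of this appendix. We first describe a single push.

Suppose that $x_i=Y_iu_i$, where $Y$ is determined before the group $I$ is drawn. By (6), (12) and Corollary A.4, the push returns $y_j=Y'_jv_j$, where for unused $j$
$$Y'_j=(PY)_j\,\Delta+O(\varphi\|Y\|_\infty).\tag{16}$$
As before, we extend $Y'$ to the used columns by the error-free formula. A push from columns to rows has $\Delta^\top$ in place of $\Delta$.

**Lemma B.1.** *Draw a column group $J$ and then a row group $I$. Let $\mathcal N$ be as in (1). Let $U$ and $V$ have rows $\sqrt{\pi_i/q}\,u_i^\top$ and $\sqrt{\pi_j/q}\,v_j^\top$ on these groups. Then:*

*(a) $U^\top U=I+O(\eta)$ and $V^\top V=I+O(\eta)$;*

*(b) $U^\top\mathcal N=\Delta V^\top+O(\theta)$;*

*(c) $\mathcal N\mathcal N^\top\preceq(1-g+O(\theta))I+gUU^\top$, and hence $\|\mathcal N\|\le1+O(\theta)$.*

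*Proof.* Part (a) follows from (11) and (14). Define three matrices whose block rows are indexed by the unused rows:
$$\mathsf A=\Big[\frac{A_{ij}\Delta_{ij}}{\sqrt{d_id_j}}\Big]_{j\text{ unused}},\qquad\mathsf B=\Big[\frac{A_{ij}\Delta_{ij}v_j}{\sqrt{qd_id_j}}\Big]_{j\in J},\qquad\mathsf E=\big[\sqrt{\pi_i}\,I_k\big].$$
Here "unused" refers to the time before $J$ is drawn.

By Lemma A.1, with $r,v=O(1/d)$, the matrix $\mathsf A$ is within $O(\eta)$ of its mean given the past. Let $N^\circ$ be the unused submatrix of $N$. That mean differs from $N^\circ\otimes\Delta$ by blocks of norm $O(\varphi)N_{ij}$, and hence by $O(\varphi)$ in norm. By (5) and (9),
$$\mathsf A\mathsf A^\top\preceq(1-g+O(\theta))I+g\mathsf E\mathsf E^\top.\tag{17}$$
By (12), each block column of $\mathsf A$ has squared norm $O(1/d)$. Lemma A.3 for the group $J$ gives $\mathsf B\mathsf B^\top=\mathsf A\mathsf A^\top+O(\eta)$. So (17) also holds for $\mathsf B$.

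By (10) and (13), each block row of $[\mathsf B,\mathsf E]$ has squared norm $O(1/d)$. Lemma A.3 for the group $I$ now gives
$$[\mathcal N,U]^\top[\mathcal N,U]=[\mathsf B,\mathsf E]^\top[\mathsf B,\mathsf E]+O(\eta).\tag{18}$$

Column $j$ of $\mathsf E^\top\mathsf B$ is $\sqrt{\pi_j/q}\,(\Delta+\Xi_j)v_j$, where $\Xi_j=\sum'_iA_{ij}\Delta_{ij}/d_j-\Delta=O(\varphi)$. By (14), the matrix with columns $\sqrt{\pi_j/q}\,\Xi_jv_j$ has norm $O(\varphi)$. Together with (18), this proves (b).

For (c), put $\mathsf J=\operatorname{diag}(I,-gI_k)$. For any matrix $\mathsf F$, the nonzero eigenvalues of $\mathsf F\mathsf J\mathsf F^\top$ are those of $(\mathsf F^\top\mathsf F)^{1/2}\mathsf J(\mathsf F^\top\mathsf F)^{1/2}$. Positive semidefinite matrices satisfy $\|G^{1/2}-H^{1/2}\|\le\|G-H\|^{1/2}$, so the square roots of the two Gram matrices in (18) differ by $O(\theta)$. The upper bound (17) on $\mathsf B\mathsf B^\top-g\mathsf E\mathsf E^\top$ therefore carries over to $\mathcal N\mathcal N^\top-gUU^\top$. ∎

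Call $(I,x)$ a *valid seed* if, with $\Theta=\mathbf x^\top U$,
$$\|\mathbf x\|\le\tfrac65,\qquad\|\Theta y\|\ge\tfrac23\|y\|\ \ (y\in\mathcal H),\qquad\max_j\Big\|\frac1{qd_j}\sum_{i\in I}A_{ij}x_ix_i^\top\Big\|=O(1).\tag{19}$$

**Lemma B.2.** *The constraints (2) are feasible, and every solution is a valid seed.*

*Proof.* The eigenvalue threshold for $Q_0$ is $1-g/100$. Lemma B.1(c) gives
$$Q_0^\top UU^\top Q_0\succeq(0.99-O(\theta/g))I\succeq0.98I.$$
Hence $\mathbf x^*=UU^\top Q_0$ satisfies $\|\mathbf x^*-Q_0\|^2\le0.02+O(\eta)<1/25$. Its features are $x_i^*=Q_0^\top Uu_i$, and $\|Q_0^\top U\|\le1+O(\eta)$. By (13) with $G_{ij}=H_{ij}=I$, it also satisfies the other constraints in (2).

Let $y\in\mathcal H$ be a unit vector, and put $z=Uy$. Since $y^\top Dy\ge1-O(1/h)$, Lemma B.1 gives $\|\mathcal N^\top z\|^2\ge1-O(1/h)$. On the other hand,
$$\|\mathcal N^\top z\|^2\le1+O(\theta)-\frac g{100}\|(I-Q_0Q_0^\top)z\|^2.$$
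Thus $\|(I-Q_0Q_0^\top)z\|^2=O(\tau/h)$, and $\|Q_0^\top z\|\ge0.9$ for large $C_0$. Every solution of (2) therefore has $\|\mathbf x^\top z\|\ge2/3$. The other two conditions in (19) follow directly from (2). ∎

**Lemma B.3.** *Replace the Gaussian vectors $\zeta_i$ of the random seed by the standard basis of $\mathbb R^{I_0}$. The resulting seed is valid.*

*Proof.* Index the successive groups by $t=0,\dots,2\ell$. Let $\mathbf x_t$ and $U_t$ be the weighted matrices of features and of true vectors on group $t$. Then $\mathbf x_0=I$ and $\mathbf x_t=\mathcal N_t\mathbf x_{t-1}$, where $\mathcal N_t$ is the block (1), or its transpose, with rows indexed by the newer group. By Lemma B.1,
$$\|\mathbf x_t\|\le1.01,\qquad\Theta=U_0D^\ell+O(\ell\theta).$$
On $\mathcal H$, the eigenvalues of $D^\ell$ are at least $(\gamma/10)^{\ell/h}$, which exceeds $0.9$ for large $C_0$. This proves the first two conditions in (19).

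For $t\ge1$, let $Y^{(t)}$ be the array that represents the features after $t$ pushes, and put $\beta_t=\|Y^{(t)}\|_\infty$. We take $Y^{(1)}$ to be zero at used vertices. The definition of Push and (10) give the crude bound $\beta_1\le n^4$.

By (11) and (14), the $\pi$-mean of $Y^{(t)}$ is $\mathbf x_t^\top U_t+O(\eta\beta_t)$. Its norm is thus at most $2+O(\eta\beta_t)$. Applying (16) for $3\tau$ steps and using (8), we get
$$\beta_{t+3\tau}\le1.01\,(2+\beta_t/4)+O(\tau\varphi)\beta_t\le3+\beta_t/2.$$
Over fewer than $3\tau$ steps, $\beta_t$ at most doubles. Since $2\ell\ge20\tau\log_2n$, it follows that $\beta_{2\ell}=O(1)$. The last condition in (19) now follows from (13). ∎

### B.3 Finding New Directions: Proofs

*Proof of Lemma 4.5.* First let $(I,x)$ be a valid seed. The first push gives
$$Y_j^{(1)}=\frac1{qd_j}\sum_{i\in I}A_{ij}x_iu_i^\top\Delta_{ij}$$
at unused columns, and we set $Y_j^{(1)}=0$ at the others. The Cauchy–Schwarz inequality, with (13) and (19), gives $\|Y^{(1)}\|_\infty=O(1)$.

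Since $\pi_j/d_j=\pi_i/d_i$, the mean of this array is
$$\sum_j\pi_jY_j^{(1)}=\sum_{i\in I}\frac{\pi_i}qx_iu_i^\top(\Delta+\Xi_i),\qquad\Xi_i={\sum_j}'\frac{A_{ij}}{d_i}\Delta_{ij}-\Delta=O(\varphi).$$
The matrices $\Xi_i$ are determined by $A$ and by the past before $I$ was drawn. By (14) and Cauchy–Schwarz, the mean equals $\Theta\Delta+O(\varphi)$.

Apply (16) to the remaining $2h-1$ pushes. We have $\|\Delta\|^{2h}\le2$, and $h\varphi=\psi$ is small. So the arrays stay bounded and the errors sum to $O(\psi)$. By (4) and (8), every entry of $P^{2h-1}Y^{(1)}$ is within $O(\eta)$ of the mean. Therefore
$$Y_i=\Theta D^h+O(\psi)$$
for every row that is unused before the last draw. By Lemma B.2, this proves the first assertion for the spectral seed.

For the random seed, apply the same argument to the seed of Lemma B.3. By linearity, the actual features are $GY_iu_i$, where $G$ is the matrix with columns $\zeta_i$. This matrix is independent of $\Theta$ and of the $Y_i$. The extreme singular values of an $s\times k'$ standard Gaussian matrix lie within $\sqrt{k'}+t$ of $\sqrt s$, except with probability $2e^{-t^2/2}$. By the choice of $s$, the matrix $G$ thus preserves norms up to a factor $1\pm\frac1{10}$ on the range of each $[\Theta,Y_i]$, which has dimension at most $2k$. Replacing $\Theta$ by $G\Theta$ and $Y_i$ by $GY_i$ proves the first assertion in this case too.

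In both cases the $Y_i$ are determined before the last group is drawn. Applying (14) to that group gives $\sum_{i\in I}(\pi_i/q)x_ix_i^\top=ZZ^\top+O(\psi)$. ∎
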